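# Unequal Lots in a Multi-item Inventory Model with Joint Setup, Backorders and Concave Production Costs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bayındır, Birbil and Frenk optimize basic cycle policies with equal lots for joint replenishment with backorders and concave production costs. We ask how far the best such policy can be from the true optimum. In a four-item example it costs more than 1.0317 times as much as a schedule with alternating lot sizes, so the classical 98% guarantee fails in this model. When holding cost rates do not depend on the lot size, we prove nearly matching upper bounds. The ratio is below 1.0325 against basic cycle schedules in which every run starts without stock and clears the backlog, and power-of-two policies are 96% effective against all schedules. Under the same assumption, the worst-case ratio for an item with a prescribed basic cycle is exactly 12/11.

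Keywords. inventory, joint setup, concave production cost, backorders, unequal lots, worst-case analysis

## 1 Introduction

In the joint replenishment problem, several items share a major setup cost. The usual way to coordinate them is to choose a basic cycle time $T$ and to produce item $i$ in equal lots every $k_iT$ time units. Bayındır, Birbil and Frenk [1, 2] study these policies with finite production rates, backorders and concave production costs. For polyhedral costs, their procedure finds the best such policy to any prescribed accuracy. Further savings must therefore come from leaving the policy class.

The literature suggests that these savings are at most 2%. A policy is called $p\%$ effective if the optimal cost is at least $p\%$ of its cost. With linear costs and no backorders, policies whose multipliers $k_i$ are powers of two are 98% effective, and 94% effective if the base period is prescribed [3–5]. Segev [6] gives an approximation scheme for optimal dynamic policies in that classical model. Guarantees of 98% are also known for multi-echelon systems with backorders and linear costs [7, 8], and for serial systems with incremental discounts and no backorders [9]. In multi-echelon systems, backorders are known to make stationary policies suboptimal [10]. We know of no worst-case analysis of joint replenishment with backorders and concave costs together.

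In this paper we show that the two features interact. With backorders, a run serves demand on both sides of its starting time. A large lot can thus take over demand from both of its neighbours while all starting times stay in place, and concavity rewards the imbalance. Let $r$ denote the inventory carrying charge, which makes holding cost rates depend on the lot size. Our contributions are as follows.

- ◇ For every $r\ge0$ there is a four-item instance in which each policy of [1] costs more than $1.0317$ times the optimum. None of them is even 97% effective (Theorem 5.1).
- ◇ For $r=0$, the ratio is below $1.0325$ against *regular* schedules, which differ from the policies of [1] only in that order-up-to levels may vary (Theorem 4.1). Our example is regular, so this worst-case ratio is $1.032$ to three decimals.
- ◇ For $r=0$, power-of-two policies are 96% effective against all schedules (Theorem 4.2).
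- ◇ For one item with a prescribed basic cycle and $r=0$, the worst-case ratio is exactly $12/11$. For every $r\ge0$, two alternating lot sizes are optimal among regular schedules, and the ratio against these is at most $8/7$ (Lemma 3.1 and Theorem 3.1).

Section 2 describes the model. Section 3 treats a single item, and Section 4 proves the multi-item upper bounds. Section 5 gives the example. Two calculations are deferred to the appendix.

## 2 Environment

There are $n$ items and a major setup cost $A>0$. We choose units so that every demand rate is one, and we drop the item index where possible. An item has production rate $\mu>1$, minor setup cost $a\ge0$ and backorder cost rate $b>0$. Its production cost $c(\cdot)$ is continuous, concave and nondecreasing, with $c(0)=0$. As in [1], a unit from a lot of size $q$ has holding cost rate
$$\eta(q):=h+r\,c(q)/q,\qquad h>0,\ r\ge0 .$$
We write $\sigma:=1-1/\mu$ and $K(q):=a+c(q)$.

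A *schedule* specifies for each item an initial net inventory, starting times $0\le s_1<s_2<\cdots$ tending to infinity, and lot sizes $q_j\ge0$. Runs of one item do not overlap, units are issued in order of production, and net inventory stays bounded. Since a run raises net inventory by $\sigma q_j$, lot sizes are bounded too.

Let $u_j$ be the backlog at time $s_j$, taken negative if stock is on hand, and put $v_j:=q_j-u_j$. Then
$$v_j+u_{j+1}=s_{j+1}-s_j. \tag{2.1}$$
Unit $x\in[0,q]$ of a lot is demanded $\sigma x-u$ time units after it is produced. Hence the lot $(u,v)$, of size $q=u+v$, costs
$$C(u,v):=K(q)+\int_0^q\big[\eta(q)(\sigma x-u)^++b(u-\sigma x)^+\big]dx .$$
We call the lot *proper* if $0\le u\le\sigma q$, that is, if its run starts without stock and clears the backlog. In that case
$$C(u,v)=K(q)+\frac{bu^2+\eta(q)(\sigma q-u)^2}{2\sigma}. \tag{2.2}$$
For fixed $q$ the cost is convex in $u$, with its minimum at $u=\sigma q\,\eta(q)/(\eta(q)+b)$. The minimum value is
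$$G(q):=K(q)+qR(q),\qquad R(q):=\frac{\sigma q}{2}\,\frac{b\,\eta(q)}{b+\eta(q)},\quad R(0):=0. \tag{2.3}$$
For $r=0$ we have $R(q)=Hq$ with $H:=\sigma hb/(2(h+b))$. The single item objective of [1] is $\Phi(q):=G(q)/q$, and the multi-item problem solved there is
$$z_n:=\min_{T>0}\Theta(T),\qquad \Theta(T):=\frac AT+\sum_{i=1}^n\min_{k_i\in\mathbb N}\Phi_i(k_iT). \tag{$P_n$}$$

Let $N(t)$ count the instants in $[0,t]$ at which some run starts. The average cost of a schedule is
$$\liminf_{t\to\infty}\frac1t\big(AN(t)+\text{cost of all lots started by time }t\big),$$
and $z_n^{\rm all}$ is its infimum over all schedules.

A schedule is *regular* if all lots are proper and, for some $T>0$ and $k_i\in\mathbb N$, item $i$ starts exactly at the multiples of $k_iT$. For regular schedules we charge $A$ in every basic cycle, as $(P_n)$ does, and denote the infimum by $z_n^{\rm reg}$. The policies of [1] are the regular schedules with $u_j$ constant for each item. Thus $z_n^{\rm all}\le z_n^{\rm reg}\le z_n$.

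## 3 Single Item Production/Inventory Model

In this section we consider one item and leave out the major setup cost. We begin with the construction behind our lower bounds.

**Example 3.1** *Let $a=r=0$, $\mu=4$, $h=8H$, $b=4H$ and $c(q)=\min\{\alpha q,\beta\}$. Then $G(q)=c(q)+Hq^2$, and the minimum in (2.3) is attained at $u=v=q/2$. Suppose $\alpha<4HT$, and let the lot sizes alternate between $T-\alpha/(4H)$ and $T+\alpha/(4H)$, each with $u=q/2$. By (2.1), the runs start exactly $T$ apart. This regular schedule has average cost at most*
$$\frac\alpha2+HT+\frac1T\Big(\frac\beta2-\frac{\alpha^2}{16H}\Big). \tag{3.1}$$
*For $H=T=1$ and $\alpha=\beta=2$ this equals $11/4$, whereas $\min_k\Phi(k)=\min_k(2/k+k)=3$.*

On a regular timetable, no longer pattern does better than alternation.

**Lemma 3.1** *Let $r\ge0$. Among schedules that start a proper lot every $t$ time units, one with $u_{j+2}=u_j$ for all $j$ is optimal. Consequently, each of them has average cost at least*
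$$\Psi(t):=\min_{0\le d\le1}\frac{G((1-d)t)+G((1+d)t)}{2t}.$$

*Proof.* We use the exchange argument behind the rearrangement inequality of Lorentz [11]. By Lemma A.1, two proper lots $(u,v')$ and $(u',v)$ with $u\le u'$ and $v\le v'$ can be replaced by the proper lots $(u,v)$ and $(u',v')$ at no extra cost.

Proper lots have $u,v\ge0$, so (2.1) gives $u_j,v_j\le t$ for $j\ge2$. Take the lots $2,\dots,M$ and add the proper lots $(0,t-u_2)$ and $(u_{M+1},t)$, whose costs are bounded independently of $M$. The multiset of second coordinates is now the image of the multiset of first coordinates under $u\mapsto t-u$.

Finitely many exchanges put both coordinates in the same order. The $j$th smallest and $j$th largest lots then have the form $(u,t-u')$ and $(u',t-u)$. Hence the mean cost per lot is at least the minimum of
$$\tfrac12\big[C(u,t-u')+C(u',t-u)\big]$$
over the compact set on which both lots are proper. Letting $M\to\infty$ gives the same bound for the original schedule.

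Alternating the two minimizing lots attains this bound. Their runs do not overlap, because a proper lot has $q/\mu\le v$. Finally, their sizes add up to $2t$, so (2.3) gives the bound $\Psi(t)$. □

**Remark 3.1** *If $c(\cdot)$ is linear, then $G(\cdot)$ is convex and $\Psi=\Phi$. If backorders are forbidden, then $u_j=0$ and the lots of a regular schedule are equal. A gap between $z_n$ and $z_n^{\rm reg}$ therefore needs both features.*

For arbitrary schedules we attach a price $\gamma\ge0$ to each setup, following the cost allocation idea of Atkins and Iyogun [12]. Suppose that
$$G(q)+\gamma\ge\zeta q\quad\text{for all }q\ge0. \tag{3.2}$$
The lots of the item started by time $t$ have total size $t+O(1)$, and there are at most $N(t)$ of them. Their cost is therefore at least
$$\zeta t-\gamma N(t)-O(1). \tag{3.3}$$

**Theorem 3.1** *Fix $T>0$ and let $z:=\min_{k\in\mathbb N}\Phi(kT)$.*

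*(i) If $r=0$, every schedule whose runs start at multiples of $T$ has average cost at least $\frac{11}{12}z$. The constant is best possible.*

*(ii) For every $r\ge0$, each regular schedule with basic cycle $T$ has average cost at least $\frac78z$. Hence $z_n\le\frac87z_n^{\rm reg}$.*

*Proof.* (i) Rescale time and money so that $T=H=1$. Then $z\ge1$ and $N(t)\le t+1$. We have $K(k)\ge zk-k^2$ for every integer $k\ge0$. Between consecutive integers, the chord of this parabola is within $1/4$ of it. Concavity of $K(\cdot)$ thus gives (3.2) with $\zeta=z$ and $\gamma=1/4$. By (3.3) the average cost is at least $z-1/4$, which suffices if $z\ge3$.

Otherwise write $z=1+4d$ with $0\le d<1/2$. Then $K(q)\ge4d\min\{q,1\}$, and so
$$G(q)+(1-d)^2-2(1+d)q\ \ge\ \min\{(q-1+d)^2,(q-1-d)^2\}\ \ge\ 0 .$$
The average cost is at least $2(1+d)-(1-d)^2=z-d^2$, and $12d^2\le1+4d=z$. Example 3.1 shows that the constant is attained.

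(ii) Rescale time so that the item starts once per time unit. Up to a constant factor, $R(q)$ is the harmonic mean of $bq$ and $hq+rc(q)$, so it is concave. Both $f=K$ and $f=R$ therefore satisfy
$$f(1-d)\ge(1-d)f(1),\qquad f(1+d)\ge(1-d)f(1)+df(2).$$
It follows that
$$\frac{G(1-d)+G(1+d)}2\ \ge\ (1-d)\Phi(1)+\frac d2K(2)+\frac{d(1+d)}2R(2)\ \ge\ (1-d)\Phi(1)+\frac{d(1+d)}2\Phi(2).$$
The last two coefficients add up to at least $7/8$, and $\Phi(1),\Phi(2)\ge z$. Lemma 3.1 completes the proof. □

## 4 Multi-item Joint Replenishment Problem

Problem $(P_n)$ can recover part of the loss in Theorem 3.1 by changing the basic cycle, but one choice must serve all items. As in the randomized rounding of Teo and Bertsimas [5], we average over basic cycles. For regular schedules we use a measure designed to imitate every alternating pair of lots.

Let $y:=13/30$. The measure $\nu$ has an atom of mass $y/2$ at $\xi=2y$. In addition, for $x\in[y,1]$ it places
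$$\text{mass }\frac{dx}2\ \text{ at }\ \xi_-(x):=\frac{4y^2x}{x^2+y^2},\qquad\text{mass }\frac{x\,dx}{2y}\ \text{ at }\ \xi_+(x):=\frac{4yx^2}{x^2+y^2}.$$
The points $\xi_-(x)$ and $\xi_+(x)$ together contribute $2x\,dx$ to $\int\xi\,d\nu$. Each contributes the same amount, $(x^2+y^2)\,dx/(8y^2x)$, to $\int\xi^{-1}d\nu$. Since $y^{-2}-2\ln y=6.9979\ldots$, we obtain
$$\int d\nu=\frac12+\frac{1-y^2}{4y}=\frac{1511}{1560},\qquad\int\xi\,d\nu=1,\qquad\int\frac{d\nu}\xi=\frac{1+y^{-2}-2\ln y}8<1. \tag{4.1}$$

**Lemma 4.1** *If $r=0$, then $\int\min\{\Phi(\xi t),\Phi(2\xi t)\}\,d\nu(\xi)\le\Psi(t)$ for every $t>0$.*

*Proof.* Rescale so that $t=H=1$. By continuity it suffices to compare with the pair $q_1=1-d$, $q_2=1+d$ for each $d\in[0,1)$. Choose supporting lines $K(q)\le\beta_j+\omega_jq$ that are tight at $q_j$, using the same line twice if $d=0$. Then $0\le\beta_1\le\beta_2$ and $\omega_1\ge\omega_2\ge0$.

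We split $\nu$ into three parts $S$, $D$ and $L$ (small, doubled and large).

- If $d\ge y$, the atom and the points $\xi_\pm(x)$ with $x\le d$ go to $D$. For $x>d$, the point $\xi_-(x)$ goes to $S$ and $\xi_+(x)$ goes to $L$.
- If $d<y$, every $\xi_-(x)$ goes to $S$ and every $\xi_+(x)$ to $L$. A fraction $d^2/y^2$ of the atom goes to $D$, and the rest is shared equally between $S$ and $L$.

The mass of $S$ is $(1-d)/2$ in the first case and $\frac12-\frac{y^2+d^2}{4y}\le\frac{1-d}2$ in the second. In both cases $\int_D\xi\,d\nu=d^2$ and $\int_S\xi^{-1}d\nu=\int_L\xi^{-1}d\nu$. Put $Q=2\xi$ on $D$ and $Q=\xi$ elsewhere. Then (4.1) yields
$$\int Q\,d\nu=1+d^2,\qquad\int\frac{d\nu}Q\le1,\qquad\int_{D\cup L}\frac{d\nu}Q\le\frac12 .$$
Bounding $K(\cdot)$ by the first line on $S$ and by the second on $D\cup L$, we find
$$\int\Phi(Q)\,d\nu\le\beta_1+\frac{\beta_2-\beta_1}2+\omega_2+(\omega_1-\omega_2)\frac{1-d}2+1+d^2=\frac{G(q_1)+G(q_2)}2 .\qquad□$$

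**Theorem 4.1** *If $r=0$, then $z_n\le\frac{1560}{1511}\,z_n^{\rm reg}<1.0325\,z_n^{\rm reg}$.*

*Proof.* Consider a regular schedule with parameters $T$ and $k_i$. By (4.1) and Lemma 4.1,
$$\frac{1511}{1560}\,z_n\le\int\Theta(\xi T)\,d\nu\le\frac AT+\sum_{i=1}^n\Psi_i(k_iT).$$
By Lemma 3.1, the right-hand side is at most the cost of the schedule. □

We now allow arbitrary starting times and lots that are not proper. Lemma 3.1 no longer applies, and we use (3.3) instead.

**Theorem 4.2** *Let $r=0$. For every schedule with finite average cost $Z$, there is a policy in $(P_n)$ whose multipliers are powers of two and whose cost is at most $\frac{25}{24}Z$. In particular, $z_n^{\rm all}\ge0.96\,z_n$.*

*Proof.* Let $\rho:=25/24$, and let $\ln\xi$ be uniform on $[-0.495,0.495]$. Then $E\xi=E\xi^{-1}=1.0413\ldots<\rho$.

Choose times tending to infinity along which the average cost tends to $Z$ and $N(t)/t$ converges. The limit is finite because $A>0$, and positive because lot sizes are bounded. Call it $1/T$. For each item we will find $\zeta$ and $\gamma\ge0$ that satisfy (3.2) and
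$$E\min_{l=0,1,\dots}\Phi(2^l\xi T)\le\rho\,(\zeta-\gamma/T). \tag{4.2}$$
By (3.3), $Z\ge A/T+\sum_i(\zeta_i-\gamma_i/T)$. Hence (4.2) shows that the best power-of-two policy with basic cycle $\xi T$ has expected cost at most $\rho Z$, which proves the theorem.

Fix an item and rescale so that $T=H=1$. Let $\zeta q-\gamma$ support the convex envelope of $G(\cdot)$ at $q=1$. Since $G(\cdot)$ is continuous and grows quadratically, this line touches it at points $q_1\le1\le q_2$. If $\gamma>0$, then $q_1>0$ because $G(0)\ge0$. If $\gamma\le0$, then $\Phi(q)\ge\zeta-\gamma/q\ge\Phi(q_2)$ for $q\le q_2$, so $\Phi(\cdot)$ has a global minimizer in $[1,\infty)$. In that case we redefine $q_2$ as this minimizer and set $\zeta=\Phi(q_2)$ and $\gamma=q_1=0$.

In either case (3.2) holds, with equality at each positive $q_j$. A supporting line of $K(\cdot)$ at such a point must be tangent to the parabola $\zeta q-\gamma-q^2$. Therefore
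$$K(q)\le(q_j^2-\gamma)+(\zeta-2q_j)q\quad\text{for all }q\ge0 .$$
As $K(\cdot)$ is nonnegative, we have $\gamma\le q_1^2$ and $\zeta\ge2q_2$. With $\omega:=2(q_2-q_1)$ and $\beta:=q_2^2-q_1^2$, it follows that
$$\Phi(q)\le(\zeta-2q_2)+\frac{q_1^2-\gamma}q+\min\Big\{\omega,\frac\beta q\Big\}+q,$$
where $\omega$ is omitted from the minimum if $q_1=0$. Since $2^l\xi\ge\xi$, Lemma B.1 bounds the left-hand side of (4.2) by
$$(\zeta-2q_2)+\rho(q_1^2-\gamma)+\rho(2q_2-q_1^2)\le\rho(\zeta-\gamma).\qquad□$$

**Remark 4.1** *Let $r>0$ and suppose that $\chi:=\max_i(\sup\eta_i/\inf\eta_i)$ is finite. Then Theorems 4.1 and 4.2 hold with their constants $1560/1511$ and $25/24$ multiplied by $\sqrt\chi$. Indeed, replacing each $\eta_i$ by its infimum gives an instance with $r=0$ in which no schedule costs more. Take a policy for that instance and divide its basic cycle by $\sqrt\chi$. Since $R_i(q)\le\chi H_iq$ and $K_i(\cdot)$ is nondecreasing, its cost in the original instance is larger by a factor of at most $\sqrt\chi$.*

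## 5 A Nearly Extremal Example

We now show that the constant in Theorem 4.1 is within $0.001$ of the best possible.

**Theorem 5.1** *For every $r\ge0$ there is an instance with four items, each with at most one price break, such that $z_4>1.0317\,z_4^{\rm reg}$. The minor setup costs can be taken positive, and the production costs strictly increasing and unbounded, as in [1].*

*Proof.* First let $r=0$. Take $A=5$ and four items of the type in Example 3.1, with the data in Table 1. Note that $\sum_iH_i=45$ and $\sum_i\beta_i=15$.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $H_i$ | 11 | 9 | 7 | 18 |
| $\alpha_i$ | 10 | 10 | 10 | 0 |
| $\beta_i$ | 275/61 | 4050/793 | 70/13 | 0 |

Table 1: The data of the example.

By (3.1), alternating lots with $T=0.48$ cost at most
$$15+45T+\frac1T\Big[\frac{25}2-\frac{25}4\Big(\frac1{11}+\frac19+\frac17\Big)\Big]<58.152 .$$

We next show that $z_4=60$. Item 4 always prefers $k_4=1$, so
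$$\Theta(T)=\frac5T+45T+\sum_{i=1}^3\min\Big\{10,\ \min_{k\in\mathbb N}\Big(\frac{\beta_i}{kT}+(k-1)H_iT\Big)\Big\}.$$
For $i\le3$ we have $37.5<\beta_iH_i<50$. A term with $k\ge3$ is at least $2\sqrt{2\beta_iH_i/3}>10$ and can be discarded. Three options remain:
$$S:\ 10,\qquad D:\ \frac{\beta_i}{2T}+H_iT,\qquad L:\ \frac{\beta_i}T .$$
As $T$ grows, the best option changes from $S$ to $D$ at $(5-\sqrt{25-\beta_iH_i/2})/H_i$, and from $D$ to $L$ at $\sqrt{\beta_i/(2H_i)}$. These six points divide $(0,\infty)$ into seven intervals. On each of them $\Theta(T)=F+P/T+WT$, with the coefficients in Table 2.

| Right endpoint (rounded) | Items 1, 2, 3 | $F$ | $P$ | $W$ |
|---|---|---|---|---|
| 0.360 | $SSS$ | 30 | 5 | 45 |
| 0.398 | $SSD$ | 20 | 100/13 | 52 |
| 0.413 | $SDD$ | 10 | 625/61 | 61 |
| 0.453 | $DDD$ | 0 | 25/2 | 72 |
| 0.533 | $LDD$ | 0 | 900/61 | 61 |
| 0.620 | $LLD$ | 0 | 225/13 | 52 |
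| $\infty$ | $LLL$ | 0 | 20 | 45 |

Table 2: The pieces of $\Theta(\cdot)$.

In every row $F+2\sqrt{PW}=60$, and $\Theta(1/3)=60$. Hence $z_4=60>1.0317\cdot58.152$.

To obtain the full statement, add a small $\delta>0$ to each $a_i$, and add $\delta q$ to each $c_i(q)$. The strict inequality persists. Then shrink the time scale, replacing $A,a_i,c_i(q),h_i,b_i$ by
$$\varepsilon A,\quad\varepsilon a_i,\quad\varepsilon c_i(q/\varepsilon),\quad h_i/\varepsilon,\quad b_i/\varepsilon .$$
For $r=0$, the rescaled schedules have the same average costs as before. In the alternating schedule the stock is now $O(\varepsilon)$, while unit production costs stay bounded. A given carrying charge $r>0$ therefore adds only $O(\varepsilon)$ to its cost, and it cannot lower $z_4$. Taking $\varepsilon$ small completes the proof. □

Taking suprema over all $n$ and all instances with $r=0$, we have shown that
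$$1.0317<\sup\frac{z_n}{z_n^{\rm reg}}<1.0325,\qquad1.0317<\sup\frac{z_n}{z_n^{\rm all}}\le\frac{25}{24}.$$
We have not determined either supremum exactly. For $r>0$, our upper bounds are the weaker ones in Theorem 3.1(ii) and Remark 4.1.

## APPENDIX

## A Submodularity of the Lot Cost

**Lemma A.1** *Let $r\ge0$. If $(u,v')$ and $(u',v)$ are proper, with $u\le u'$ and $v\le v'$, then $(u,v)$ and $(u',v')$ are proper and*
$$C(u,v)+C(u',v')\le C(u,v')+C(u',v).$$

*Proof.* A lot is proper exactly when $u\ge0$ and $\sigma v\ge(1-\sigma)u$. Hence the whole rectangle $[u,u']\times[v,v']$ consists of proper lots.

Averaging $c(\theta q)$ over $\theta$ near 1 with a smooth weight approximates $c(\cdot)$ by smooth functions with the same properties. We may therefore assume that $c(\cdot)$ is smooth on $(0,\infty)$, and it suffices to show that $\partial_u\partial_vC\le0$.

In (2.2), the term $K(u+v)$ contributes $c''\le0$, and $bu^2$ contributes nothing. The function $q\eta(q)=hq+rc(q)$ is concave, nondecreasing and zero at the origin. Thus $\eta'\le0$, $\eta\ge-q\eta'$ and $\eta''\le-2\eta'/q$. With $w:=\sigma q-u$, we obtain
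$$\begin{aligned}\partial_u\partial_v(\eta w^2)&=\eta''w^2+2(2\sigma-1)\eta'w-2\sigma(1-\sigma)\eta\\&\le-\frac{2\eta'}q\,(w-\sigma q)\big(w+(1-\sigma)q\big)=\frac{2\eta'uv}q\le0 .\qquad□\end{aligned}$$

## B Rounding to Powers of Two

**Lemma B.1** *Let $\rho=25/24$, and let $\ln\xi$ be uniform on $[-0.495,0.495]$. For $0\le q_1\le1\le q_2$, put $\omega=2(q_2-q_1)$, $\beta=q_2^2-q_1^2$ and*
$$g(\xi):=\min_{l=0,1,\dots}\Big(\frac\beta{2^l\xi}+2^l\xi\Big).$$
*Then $E\min\{\omega+\xi,\,g(\xi)\}\le\rho(2q_2-q_1^2)$. If $q_1=0$, the same bound holds for $Eg(\xi)$.*

*Proof.* Let $\ell:=e^{-0.495}=0.60957\ldots$, so that $\xi$ has density $1/(0.99\,\xi)$ on $[\ell,1/\ell]$. Always choosing $l=0$ costs at most
$$\rho(\beta+1)=\rho(2q_2-q_1^2)+\rho(q_2-1)^2 .$$
In the first two cases we save $\rho(q_2-1)^2$ relative to this choice.

*Case 1: $\beta\le1.348$ and $q_1\le1/2$.* Let $X:=\sqrt{\beta/2}\in[\sqrt{3/8},\,0.821]$. Choosing $l=1$ when $\xi<X$ saves
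$$\int_\ell^X\Big(\frac{X^2}\xi-\xi\Big)\frac{d\xi}{0.99\,\xi}=\frac{(X-\ell)^2}{0.99\,\ell}.$$
Since $\sqrt{0.99\,\ell\rho}<0.793$ and $q_2\le\sqrt{2X^2+1/4}$, it suffices that
$$X-0.61-0.793\big(\sqrt{2X^2+1/4}-1\big)\ge0 .$$
The left-hand side is concave in $X$ and exceeds $0.001$ at both ends of the range.

*Case 2: $\beta\le1.348$ and $q_1\ge1/2$.* Here $q_2\le1.54$. Choosing $\omega+\xi$ when $\xi<0.9$ saves
$$\beta\,E[\xi^{-1};\xi<0.9]-\omega\Pr(\xi<0.9)\ge0.534\,\beta-0.394\,\omega .$$
The function $0.534(q_2^2-q_1^2)-0.788(q_2-q_1)-\rho(q_2-1)^2$ is concave. It vanishes at $(1,1)$ and exceeds $0.003$ at the other three corners of $[1/2,1]\times[1,1.54]$. It is therefore nonnegative on this rectangle.

*Case 3: $\beta\ge1.348$.* Now $\xi\le\sqrt{2\beta}$, so the restriction $l\ge0$ is not binding. Thus $g(\xi)=2\sqrt\beta\cosh x$, where $x$ is $\ln(\xi/\sqrt\beta)$ reduced modulo $\ln2$ to $[-\frac12\ln2,\frac12\ln2]$.

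The mean of $\cosh x$ over one period is Roundy's constant $\kappa=1/(\sqrt2\ln2)<1.02014$ [3]. The periodic primitive of $\cosh x-\kappa$ is the odd function $\sinh x-\kappa x$. On $[0,\frac12\ln2]$ it is convex and vanishes at both ends, so
$$0\ge\sinh x-\kappa x\ge x^3/6-(\kappa-1)x>-0.0027 .$$
Hence the integral of the periodic function $\cosh x$ over any interval $I$ is at most $\kappa|I|+0.0054$.

Choose $\omega+\xi$ on the lowest values of $\xi$, up to total probability $p$, and choose $g(\xi)$ elsewhere. The expected cost is at most $p\omega+V+2U\sqrt\beta$, where
$$V:=\frac{\ell(e^{0.99p}-1)}{0.99},\qquad U:=1.0202(1-p)+0.0055<\rho-p .$$
The Cauchy–Schwarz inequality gives $U\sqrt\beta+q_1\sqrt{(\rho-p)^2-U^2}\le(\rho-p)q_2$. The expected cost is therefore at most $2\rho q_2-2Bq_1+V$, with
$$B:=p+\sqrt{(\rho-p)^2-U^2}.$$
It remains to choose $p$ so that
$$\rho q_1^2-2Bq_1+V\le0. \tag{B.1}$$
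Table 3 gives the choices. With the listed bounds, (B.1) holds at both ends of each range, and hence throughout the range by convexity.

| Range of $q_1$ | $p$ | $B$ at least | $V$ at most |
|---|---|---|---|
| $[0,\,0.345]$ | 0 | 0.181 | 0 |
| $[0.345,\,0.45]$ | 0.25 | 0.431 | 0.173 |
| $[0.45,\,0.6]$ | 0.4 | 0.573 | 0.300 |
| $[0.6,\,1]$ | 0.7 | 0.840 | 0.616 |

Table 3: The choice of $p$ in Case 3.

When $q_1=0$, only Case 1 and the first row of Table 3 occur, and neither uses the option $\omega+\xi$. □
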